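# On the Error Bound for Efficient Large Margin Semisupervised Learning: Counterexample and Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In semisupervised classification, a few labels are combined with many unlabeled inputs. The main theorem of Wang, Shen and Pan (2009) states that their iterative ψ-learning method can improve an initial classifier until it attains the rate available with all labels. This article shows that the theorem is false, so that it has no proof at full strength. In an example meeting all of its assumptions, no learning rule satisfies the bound. We then give a short proof of a corrected theorem, which is necessarily weaker. It bounds the error of the unmodified method, and it yields the published contraction exponent, down to the labeled-sample rate, when the probability estimates are sufficiently accurate. Neither of these last two restrictions can be removed. Both bounds follow from one inequality, which needs no empirical process theory for the unlabeled sample.

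**Keywords:** classification, lower bounds, ψ-learning, regularization, self-training

## 1. Introduction

Semisupervised problems arise when inputs are cheap and labels are costly. One observes $n_l$ independent copies of $Z=(X,Y)$, with $Y\in\{-1,1\}$, and $n_u\ge n_l$ further independent copies of $X$. Write $n=n_l+n_u$ and $p(x)=P(Y=1\mid X=x)$. The question is whether the error of a classifier can be governed by $n$ rather than $n_l$.

The literature contains two kinds of answers. Positive results, such as Rigollet (2007) and Singh, Nowak and Zhu (2008), tie $p$ to clusters in the distribution of $X$. Negative results, such as Ben-David, Lu and Pál (2008) and Göpfert et al. (2019), limit the gain when no such tie is present.

Wang, Shen and Pan (2009), hereafter WSP, announce a positive result. Their method, ESPSI, alternates ψ-learning (Shen et al., 2003) with the probability estimator of Wang, Shen and Liu (2008). Their Theorem 3 says that each iteration raises the error to a power $B$, until the complete-data rate is reached. Liu et al. (2022) study a related iteration for positive and unlabeled data. We know of no earlier correction or second proof of WSP's theorem.

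This article refutes that theorem (Theorem 5) and proves a corrected version (Theorem 3). The proof rests on one observation. Once its pointwise minimum is subtracted, the unlabeled loss is nonnegative. Each iterate is therefore an approximate minimizer of the *supervised* criterion, and the unlabeled loss has to be bounded at only one comparison function. This eliminates WSP's empirical processes over unlabeled and imputed data, their double peeling, and their assumption on $p$ near 0 and 1.

Several ingredients are borrowed. The supervised deviation bound follows Shen and Wang (2007) and van de Geer (2000). Inequality (3) is a plug-in comparison in the style of Audibert and Tsybakov (2007). Our derivation of the margin condition of Tsybakov (2004) adapts an argument of Bartlett, Jordan and McAuliffe (2006). The lower bound uses random signs and Fatou's lemma, as in Antos and Lugosi (1998).

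Section 2 treats the loss, and Section 3 recalls the algorithm. Section 4 states the error bounds and the counterexample, and Section 5 is a summary. Proofs are in the appendices.

## 2. Methodology

This section fixes notation and rewrites the cost function.

### 2.1 Large Margin Classification

Let $\mathcal F$ be a class of decision functions with penalty $J\ge0$. Put $\operatorname{sign}(0)=1$ and
$$\psi(z)=2\min\{1,(1-z)_+\},\qquad h(z)=(1-|z|)_+ .$$
For $0<\pi<1$, let $V_\pi(f,Z)=S_\pi(Y)\psi(Yf(X))$, where $S_\pi(1)=1-\pi$ and $S_\pi(-1)=\pi$. The Bayes rule for this loss is $\bar f_\pi=\operatorname{sign}(p-\pi)$, and the excess risk is $e_\pi(f)=E\{V_\pi(f,Z)-V_\pi(\bar f_\pi,Z)\}$. Since $\psi(yz)=\psi(y\operatorname{sign}z)+2h(z)\mathbb 1(y=\operatorname{sign}z)$,
$$e_\pi(f)=2E\big[|p-\pi|\,\mathbb 1(\operatorname{sign}f\ne\bar f_\pi)\big]+2E\big[S_\pi(Y)h(f)\,\mathbb 1(Y=\operatorname{sign}f)\big].\tag{1}$$
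We write $r(f)=e_{.5}(f)$. The Bayesian regret, or excess misclassification probability, is $e(f)$. Averages over the labeled and unlabeled samples are $P_l$ and $P_u$.

### 2.2 The Loss for Unlabeled Data

Given an estimate $\hat p$ with values in $[0,1]$, WSP minimize
$$s(f)=C\big(P_l\psi(Yf)+P_u[\hat p\,\psi(f)+(1-\hat p)\psi(-f)]\big)+J(f).$$
For $q\in[0,1]$ and $z\in\mathbb R$, define
$$G(q,z)=\tfrac12\{q\psi(z)+(1-q)\psi(-z)\}-\min(q,1-q),\qquad W(q,z)=((1-2q)\operatorname{sign}z)_+ .$$
Conditioning on $X$ gives $r(f)=EG(p,f)$ and $e(f)=EW(p,f)$.

**Lemma 1** *(Pointwise bounds) For $q,q'\in[0,1]$ with $|q'-q|\le\omega$,*
$$\max\{h(z)/2,\,W(q,z)\}\le G(q,z)\le\min\{1,\,h(z)+W(q,z)\},\tag{2}$$
$$G(q',z)\le4G(q,z)+2\omega\,\mathbb 1(|q-\tfrac12|\le\omega).\tag{3}$$

In particular, $e(f)\le r(f)\le1$. With $\lambda=1/(2C)$, minimizing $s(f)$ is equivalent to minimizing
$$P_lV_{.5}(f,Z)+P_uG(\hat p,f)+\lambda J(f).\tag{4}$$
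This is the role of $\lambda$ in WSP's proof. Their text instead sets $\lambda=(nC)^{-1}$. Theorem 5 holds under either convention.

## 3. Computation

ESPSI consists of the following two algorithms. As in WSP's proof, the minimizations are taken to be exact.

**Algorithm 0** (Probability estimation). Given $g$ and an integer $m\ge1$, assign the label $\operatorname{sign}g(X_j)$ to each unlabeled input. For $\pi=1/m,\dots,(m-1)/m$, let $\hat f_\pi$ minimize
$$n^{-1}\sum_{j=1}^nV_\pi(f,Z_j)+2\lambda J(f)$$
over $\mathcal F$. The end classifiers are $\hat f_0=1$ and $\hat f_1=-1$. Return $(\pi^*+\pi_*)/2$, where $\pi^*(x)$ is the largest grid point with $\hat f_\pi(x)\ge0$ and $\pi_*(x)$ is the smallest with $\hat f_\pi(x)<0$.

**Algorithm 1** (Iteration). Obtain $\hat p^{(0)}$ by applying Algorithm 0 to an initial function $\hat f^{(0)}$. For $k\ge0$, let $\hat f^{(k+1)}$ minimize (4) with $\hat p=\hat p^{(k)}$, and apply Algorithm 0 to $\hat f^{(k+1)}$ to get $\tilde p$. Set $\hat p^{(k+1)}=\max(\hat p^{(k)},\tilde p)$ where $\hat f^{(k+1)}\ge0$, and $\hat p^{(k+1)}=\min(\hat p^{(k)},\tilde p)$ elsewhere. The output after $K$ iterations is $\hat f^{(K)}$.

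## 4. Statistical Learning Theory

Throughout, $c$ denotes a positive constant that may change from line to line. Constants may depend on the distribution, but not on the sample sizes, $\lambda$ or $K$.

### 4.1 The Published Bound

WSP make the following assumptions, for every $\pi\in(0,1)$.

**Assumption A** (Approximation). There are $s_n\to0$ and $f_\pi^*\in\mathcal F$ with $e_\pi(f_\pi^*)\le s_n$. Put $J_\pi^*=\max\{J(f_\pi^*),1\}$.

**Assumption B** (Conversion). There are $\alpha,\beta_\pi>0$ and $\zeta\ge0$ such that, for $f\in\mathcal F$,
$$e(f)\le a_0\,r(f)^\alpha,\tag{5}$$
$$\|\operatorname{sign}f-\bar f_\pi\|_1\le a_1e_\pi(f)^{\beta_\pi},\tag{6}$$
$$\operatorname{Var}\{V_\pi(f,Z)-V_\pi(\bar f_\pi,Z)\}\le a_2e_\pi(f)^\zeta.\tag{7}$$
Put $\beta=\beta_{.5}$ and $\gamma=\inf_{\pi\ne.5}\beta_\pi$. WSP require (5)–(7) only for small excess risk. That is equivalent after enlarging the constants, because the left sides are bounded.

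**Assumption C** (Complexity). Let $H_B$ be the $L_2$ entropy with bracketing, and let
$$\mathcal F(k)=\{\psi(yf)-\psi(yf_\pi^*):f\in\mathcal F,\ J(f)\le k\}.$$
For some $\varepsilon_n>0$ and all $k\ge2$, with $M=\min\{\varepsilon_n^2+\lambda(k/2-1)J_\pi^*,1\}$,
$$\int_{a_4M}^{a_3^{1/2}M^{\min(1,\zeta)/2}}H_B^{1/2}(w,\mathcal F(k))\,dw\le a_5n^{1/2}M.\tag{8}$$

**Assumption D** (Smoothness). The differences of $p$ up to order $d$ are bounded. The difference of order $d$ is locally Hölder with exponent $\eta$, up to an additive term $d/m$.

**Assumption E** (Behavior near 0 and 1). For small $\delta$, $P\{\min(p,1-p)\le\delta\}\le a_7\delta^\theta$.

Set $\kappa=\max(1,2-\zeta)$, $\delta_n^2=\min\{\max(\varepsilon_n^2,16s_n),1\}$ and
$$B=\frac{(\theta+1)(d+\eta)\beta\gamma}{2\{1+(1-\beta)_+\theta\}(d+\eta+1)} .$$
Let $\delta_n^{(0)}$ be the rate of the initial classifier. WSP also define an explicit constant $a_{11}\ge1$, whose value will not matter.

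**Claim** (WSP, Theorem 3). *Assume A–E, $m=[\delta_n^{-\beta\gamma}]$ and $0<a_{11}\rho_n\delta_n^2\le4\lambda J_\pi^*$. There are constants $a_8,a_9,a_{10}>0$ such that*
$$\begin{aligned}
&P\Big(e(\hat f^{(K)})\ge a_{10}\max\big\{\delta_n^{2\alpha},\,(a_{11}\rho_n\delta_n^{(0)})^{2\alpha\max(1,B^K)}\big\}\Big)\\
&\quad\le P\big(r(\hat f^{(0)})\ge a_{11}\rho_n(\delta_n^{(0)})^2\big)+3.5Ke^{-a_8n_l(\lambda J_{.5}^*)^\kappa}+3.5Ke^{-a_9n(\lambda J_\pi^*)^\kappa}+2K\rho_n^{-\min(1,\beta)}.
\end{aligned}\tag{9}$$

The published proof has two gaps that cannot be closed. Its first step treats an imputed label that agrees with the Bayes rule as a draw from the law of $Y$ given $X$. Such labels carry only the sign of $p-\frac12$. Its second step, in the term $I_7$, controls an average of $n_l$ observations by (8), which concerns $n$ observations. The proof also uses an upper bound on $\lambda$ that is absent from the statement.

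### 4.2 Corrected Bounds

Write $f^*=f^*_{.5}$ and $J^*=J^*_{.5}$.

**Assumption C′** (Complexity for the labeled sample). Condition (8) holds at $\pi=.5$ with $(n,\varepsilon_n)$ replaced by $(n_l,\varepsilon_l)$. Here $\mathcal F(k)$ is cut at $J(f)\le kJ^*$, as in Shen and Wang (2007). The constant $a_3$ is large and $a_4,a_5$ are small, as specified in the proof of Lemma 2.

Define
$$t=\max(\varepsilon_l^2,\,16s_n,\,4\lambda J^*),\qquad R(f)=r(f)+\lambda J(f).$$

**Lemma 2** *(Comparison) Under A, B and C′, there is an event $\Omega$ of probability at least $1-3\exp(-n_lt^\kappa/c)$ on which the following holds. For every $\hat p$, every corresponding minimizer $\hat f$ of (4), and every $g\in\mathcal F$,*
$$R(\hat f)+2P_uG(\hat p,\hat f)\le3R(g)+2P_uG(\hat p,g)+t.\tag{10}$$

Taking $g$ to be the previous iterate gives the first part of the next theorem. Taking $g=f^*$ gives the second.

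**Theorem 3** *Assume A, B and C′.*

*(a) (Stability) Run Algorithm 1 from $\hat f^{(0)}\in\mathcal F$, and put $\ell=1+\log m$. On $\Omega$, for every $K$,*
$$r(\hat f^{(K)})\le(11\ell)^K\big\{R(\hat f^{(0)})+P_uh(\hat f^{(0)})+n_l/n_u+t\big\}.$$

*(b) (Contraction) Let $\hat f^{(k+1)}$ minimize (4) with $\hat p=\hat p^{(k)}$, where the $\hat p^{(k)}$ may be produced in any way. Fix $a,b>0$ and $\mu\in[1,\infty)$ with $1-1/\mu\le\beta$ and $\Gamma=b\mu>1$. Let $\mathcal E$ be the event that*
$$\max_{n_l<j\le n}|\hat p^{(k)}(X_j)-p(X_j)|\le a\max\{r(\hat f^{(k)}),t\}^b\qquad\text{for }0\le k<K.\tag{11}$$
*There is a constant $c$ such that, for each $u>0$, outside an event of probability at most $Ke^{-n_ut/6}$,*
$$r(\hat f^{(K)})\le c\max\{t,(cu)^{\Gamma^K}\}\qquad\text{on }\Omega\cap\mathcal E\cap\{r(\hat f^{(0)})\le u\}.$$

Part (a) assumes nothing about the probability estimates. If $\hat f^{(0)}$ uses only labeled data, then $P_uh(\hat f^{(0)})$ has conditional mean at most $2r(\hat f^{(0)})$ by (2). Part (a) replaces the case $B\le1$ of the Claim, at the cost of a factor $(11\ell)^K$ and the additional terms shown. We do not know whether that factor is needed.

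Part (b) replaces the case $B>1$.

**Corollary 4** *Assume A, B and C′, and let $1<B<\infty$. Take $b=\beta\gamma(d+\eta)/\{2(d+\eta+1)\}$ in (11). Then (9) holds at $\pi=.5$ for every $\rho_n>0$, with $\delta_n^2$ replaced by $t$ and $P(\mathcal E^c)$ added to the right side.*

For this $b$, (11) is the sup-norm accuracy that WSP assert for Algorithm 0, apart from powers of $\rho_n$. Here it is a hypothesis, and Proposition 6 shows that Algorithm 0 can violate it.

Assumption E is not used. When $\beta<1$, the choice $\mu=1/(1-\beta)$ gives an exponent larger than $B$ for every finite $\theta$.

### 4.3 Theoretical Example

Let $X=(I,T)\in\mathbb R^2$ have independent coordinates, with $T$ uniform on $[1,2]$ and
$$P(I=i)=q_i=\frac1{i(i+1)},\qquad i\ge1 .$$
The inputs thus lie on well separated segments. For $\sigma\in\{-1,1\}^{\mathbb N}$, let $P_\sigma$ be the law with
$$p(i,\tau)=\tfrac12+\sigma_i\tau/8 .$$
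Then $1/4\le|2p-1|\le1/2$. Let $\mathcal F$ consist of the functions
$$f(i,\tau)=w_{i0}+w_{i1}\tau,\qquad J(f)=\tfrac12\sum_i(w_{i0}^2+w_{i1}^2)<\infty.$$
This is the reproducing kernel Hilbert space of the kernel $\mathbb 1(i=i')(1+\tau\tau')$.

Take $n=n_l^7$. Appendix B verifies A–E, for every $\sigma$ and all large $n_l$, with
$$\alpha=\beta=\eta=1,\quad\gamma=\zeta=\tfrac12,\quad d=0,\quad\theta=15,\quad B=2,\quad\delta_n^2=n_l^{-1}.$$
It also verifies C′ with $\varepsilon_l^2=n_l^{-1/7}$. The number $J^*$ does not depend on $\sigma$, and $J^*\le J_\pi^*\le17J^*$.

Choose $\lambda J^*=n_l^{-3/5}$, $m=[n_l^{1/4}]$ and $\delta_n^{(0)}=n_l^{-1/4}$. Let $\hat f^{(0)}$ be the sign of the sum of the observed labels on each segment $i\le n_l$, and 0 on the other segments.

**Theorem 5** *(The Claim is false) Let $\rho_n\to\infty$ with $\rho_n\le n_l^{1/10}$, and let $1\le K=o(\rho_n)$.*

*(a) For every $\sigma$, the hypotheses of the Claim hold for large $n_l$. Whatever the constants $a_8,a_9,a_{10}$, the threshold in (9) is $O(n_l^{-3/5})$ and the right side tends to 0.*

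*(b) For every sequence of learning rules $\hat f_n$, possibly randomized, there is one fixed $\sigma$ such that*
$$\limsup_{n_l\to\infty}P_\sigma\big(e(\hat f_n)\ge n_l^{-1/2}/48\big)\ge1/4 .$$

Applying (b) to ESPSI contradicts (9), and also Corollary 4 of WSP. Adding $\lambda J^*$ to the threshold does not help, since $\lambda J^*=n_l^{-3/5}$. Changing the optimizer or the probability estimator does not help either, since (b) covers all rules.

WSP stop iterating when the relative decrease of the cost falls below a fixed tolerance. This case is covered as well. After the first minimization, $s/(2C)$ lies in $[1/(2m),2]$, and neither update increases it. The algorithm therefore stops within $O(\log n)$ iterations, which is $o(\rho_n)$ for $\rho_n=n_l^{1/10}$.

The same example shows that each of the two restrictions in Theorem 3(b) is needed.

**Proposition 6** *Fix $\sigma$.*

*(a) Fix any sign sequence $\sigma'$, and start Algorithm 1 from $\hat f^{(0)}(i,\tau)=\sigma_i'\mathbb 1(i\le n_l)$. Then, in probability,*
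$$P_u\big|\hat p^{(0)}-\mathbb 1(\sigma_I'=1)\big|\to0,\qquad P_X\big(\operatorname{sign}\hat f^{(1)}\ne\sigma_I'\big)\to0 .$$

*(b) If $\hat f$ minimizes (4) with $\hat p=p$, then $\liminf P_\sigma\big(e(\hat f)\ge n_l^{-1/2}/c\big)>0$ for some $c$.*

In (a), let $\sigma'$ differ from $\sigma$ on one segment of small mass. The iteration leaves that error unreduced, so the event $\mathcal E$ cannot be dropped. By (b), $t$ cannot be replaced with $\max(\delta_n^2,\lambda J^*)$, even when $p$ is known.

## 5. Summary

Assumptions A–E allow labels to be assigned freely to clusters that contain no labeled observation. They therefore cannot imply recovery of the complete-data rate. What can be proved is a stability bound for ESPSI, together with contraction to the labeled-sample rate when the probability estimates are accurate. Both follow from the comparison (10). These results concern the general error bound and do not bear on the numerical findings of WSP.

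## Appendix A. Technical Proofs

We use one standard inequality, the uniformly bounded case of van de Geer (2000, Theorem 5.11). Probabilities involving suprema are outer probabilities.

**Bracketing inequality.** *There is a universal $c_0\in(0,1)$ with the following property. Suppose $|g|\le1$ and $Eg^2\le v$ for all $g\in\mathcal G$. If $0<x\le\min(v,\sqrt v)$ and*
$$\int_{c_0x}^{\sqrt v}H_B^{1/2}(w,\mathcal G)\,dw\le c_0\sqrt N\,x,$$
*then the empirical measure $P_N$ of $N$ independent draws from $P$ satisfies*
$$P\Big(\sup_{g\in\mathcal G}|(P_N-P)g|\ge x\Big)\le c_0^{-1}\exp(-c_0Nx^2/v).$$

**Proof of Lemma 1:** By symmetry take $z\ge0$. Then $G=qh+1-q-\min(q,1-q)$, that is,
$$G=h\max(q,1-q)+(1-h)W .$$
Since $\max(\frac12,W)\le\max(q,1-q)\le1$, this gives (2).

We always have $W(q',z)\le W(q,z)+2\omega$. If $|q-\frac12|>\omega$, then $q$ and $q'$ lie on the same side of $\frac12$, and $W(q',z)\le2W(q,z)$. Hence
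$$G(q',z)\le h(z)+2W(q,z)+2\omega\,\mathbb 1(|q-\tfrac12|\le\omega),$$
and (2) gives (3). ∎

**Proof of Lemma 2:** Write $V_f=V_{.5}(f,\cdot)\in[0,1]$ and $\nu(f)=(P_l-P)(V_f-V_{f^*})$. For $t\le u\le8$, let
$$\mathcal G_u=\{V_f-V_{f^*}:f\in\mathcal F,\ R(f)\le u\}.$$
By A and (7), its members have second moment at most
$$4(a_2u^\zeta+u^2)\le v:=c_1u^{\min(1,\zeta)},$$
where $c_1\ge8$ depends only on $a_2$ and $\zeta$.

For $k=u/(\lambda J^*)\ge4$, we have $2\mathcal G_u\subset\mathcal F(k)$ and $u/8\le M\le2u$. In C′ we require $a_3\ge8c_1$ and $a_4,a_5\le c_0/8$. The bracketing inequality then applies with $x=u/4$, and gives
$$P\Big(\sup_{R(f)\le u}|\nu(f)|>u/4\Big)\le c\exp(-n_lu^\kappa/c).$$
For $u>8$ this probability is zero, because $|\nu|\le2$.

Sum over $u=2^jt$, $j\ge0$. Each $f$ has $R(f)\le u\le\max\{t,2R(f)\}$ for one such $u$. Thus, except with probability $c\exp(-n_lt^\kappa/c)$,
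$$|\nu(f)|\le R(f)/2+t/4\qquad\text{for all }f\in\mathcal F .$$
Call this event $\Omega$. A bound on a probability remains valid when raised to a power in $(0,1)$, so the leading constant may be taken to be 3.

On $\Omega$, minimality of $\hat f$ in (4) gives
$$\begin{aligned}
R(\hat f)+P_uG(\hat p,\hat f)&\le R(g)+P_uG(\hat p,g)+\nu(g)-\nu(\hat f)\\
&\le\tfrac32R(g)+P_uG(\hat p,g)+\tfrac12R(\hat f)+\tfrac12t .
\end{aligned}$$
Rearranging yields (10). ∎

**Proof of Theorem 3(a):** Apply Algorithm 0 to $g=\hat f^{(k)}$. Let $N(x)$ count the interior grid points $\pi$ with $\operatorname{sign}\hat f_\pi(x)\ne\operatorname{sign}g(x)$.

Each disagreement at an unlabeled input costs $\hat f_\pi$ at least $2\min(\pi,1-\pi)$. The loss of $g$ is at most $2h(g)$ at an unlabeled input and at most 2 at a labeled one. Comparing $\hat f_\pi$ with $g$, and using $n\le2n_u$, gives
$$\min(\pi,1-\pi)\,P_u(\operatorname{sign}\hat f_\pi\ne\operatorname{sign}g)\le n_l/n_u+P_uh(g)+2\lambda J(g).$$
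Since $\sum_{i=1}^{m-1}1/\min(i,m-i)\le2\ell$, it follows that
$$P_uN\le2m\ell\,\{n_l/n_u+P_uh(g)+2\lambda J(g)\}.\tag{12}$$

If $g(x)\ge0$, the output $\tilde p$ of Algorithm 0 satisfies
$$W(\tilde p,g)=(1-\pi^*-\pi_*)_+\le1-\pi^*-1/m\le N/m,$$
because every interior classifier with $\pi>\pi^*$ is negative at $x$. The case $g(x)<0$ is symmetric. The maximum or minimum taken in Algorithm 1 can only decrease $W(\cdot,g)$. Hence $W(\hat p^{(k)},g)\le N/m$.

Put $\Delta(f)=R(f)+P_uh(f)+n_l/n_u+t$. By (2) and (12),
$$P_uG(\hat p^{(k)},g)\le P_uh(g)+4\ell\Delta(g).$$
Insert this in (10), and use $h\le2G$ on the left side. The result is
$$\Delta(\hat f^{(k+1)})\le(3+8\ell)\Delta(\hat f^{(k)})\le11\ell\,\Delta(\hat f^{(k)}).$$
Iterating proves (a). ∎

**Proof of Theorem 3(b):** There are two steps.

**Step 1.** We show that
$$\omega\,P(|p-\tfrac12|\le\omega)\le c\,\omega^\mu,\qquad0<\omega\le1 .\tag{13}$$
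It suffices to treat $\omega<1/4$. Fix $\pi=\frac12\pm2\omega$, and let $H=P(\bar f_\pi\ne\bar f_{.5})$.

As $n\to\infty$, A and (6) give $P(\operatorname{sign}f_\pi^*\ne\bar f_\pi)\to0$. The last term of (1) is at least $2\pi(1-\pi)E[h(f)\mathbb 1(\operatorname{sign}f=\bar f_\pi)]$, so also $Eh(f_\pi^*)\to0$. By (2),
$$\limsup_n r(f_\pi^*)\le EW(p,\bar f_\pi)\le4\omega H .$$
Now apply (6) at level $.5$ to $f_\pi^*$. Its exponent may be lowered to $1-1/\mu$, since $r\le1$. In the limit, $2H\le a_1(4\omega H)^{1-1/\mu}$, and so $H\le c\,\omega^{\mu-1}$. Adding the bounds for the two choices of $\pi$ proves (13).

**Step 2.** Fix $u'\ge t$. Put $\omega=\min\{1,a(u')^b\}$ and
$$\xi=4G(p,f^*)+2\omega\,\mathbb 1(|p-\tfrac12|\le\omega).$$
This is a nonrandom function with values in $[0,6]$. By A and (13), $E\xi\le t+c(u')^\Gamma$. Convexity gives $Ee^{\xi/6}\le e^{E\xi/3}$, so Markov's inequality yields $P_u\xi\le2E\xi+t$ except with probability $e^{-n_ut/6}$.

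Suppose that $\Omega\cap\mathcal E$ occurs and $r(\hat f^{(k)})\le u'$. By (3) and (11), $P_uG(\hat p^{(k)},f^*)\le P_u\xi$. Use (10) with $g=f^*$, noting that $R(f^*)\le t$. Off the exceptional event,
$$r(\hat f^{(k+1)})\le A\max\{t,(u')^\Gamma\},\tag{14}$$
where the constant $A\ge1$ does not depend on $u'$.

We may assume $(At)^\Gamma\le t$. Otherwise $t$ exceeds a positive constant, and the assertion follows from $r\le1$. Let
$$D=A^{1/(\Gamma-1)},\qquad u_k=\max\{At,\,D^{-1}(Du)^{\Gamma^k}\}.$$
Then $u\le u_0$ and $A\max(t,u_k^\Gamma)\le u_{k+1}$. Applying (14) with $u'=u_0,\dots,u_{K-1}$ gives $r(\hat f^{(K)})\le u_K$. ∎

**Proof of Corollary 4:** Take $\mu=(\theta+1)/\{1+(1-\beta)_+\theta\}$, read as a limit if $\theta=\infty$. Then $\mu\ge1$, $1-1/\mu\le\beta$ and $\Gamma=B$.

Apply Theorem 3(b) with $u=a_{11}\rho_n(\delta_n^{(0)})^2$, and let $c$ be its constant. If $\rho_n\ge c$, then $cu\le(a_{11}\rho_n\delta_n^{(0)})^2$, and (5) gives the required threshold. If $\rho_n\le2K$, the right side of (9) is at least 1. In the remaining case $K<c$, and the factor $c^{\alpha B^K}$ is absorbed into $a_{10}$.

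The assertion is trivial for $t>1$. For $t\le1$, the inequalities $t\ge\lambda J^*$ and $n_u\ge n/2$ bound $P(\Omega^c)$ and $Ke^{-n_ut/6}$ by the two exponential terms of (9). ∎

**Proof of Theorem 5:** (a) Assumptions A–E are checked in Appendix B. For large $n_l$,
$$a_{11}\rho_n\delta_n^2\le a_{11}n_l^{-9/10}\le4\lambda J_\pi^*.$$
Since $B=2$ and $\rho_n\delta_n^{(0)}\le n_l^{-3/20}$, the threshold in (9) is $O(n_l^{-3/5})$. Since $n_l(\lambda J^*)^{3/2}=n_l^{1/10}$, the last three terms of (9) tend to 0.

For the first term, let $\Sigma_i$ be the sum of the labels on segment $i$. As $P(Y=\sigma_i\mid I=i)=11/16$,
$$P(\sigma_i\Sigma_i\le0)\le E(2/3)^{\sigma_i\Sigma_i}=(1-7q_i/96)^{n_l}\le e^{-n_lq_i/14}.$$
Consequently
$$Er(\hat f^{(0)})\le n_l^{-1}+\sum_i\min(q_i,14/n_l)\le16n_l^{-1/2}.$$
By Markov's inequality, the first term is at most $16/\rho_n$.

(b) Draw the $\sigma_i$ as independent uniform signs, and put $k=\lceil2\sqrt{n_l}\,\rceil\le3\sqrt{n_l}$. The segments $i\ge k$ have total mass $1/k$. Each contains a labeled point with probability at most $n_lq_i\le1/4$. Let $Q$ be the total mass of those containing none. Markov's inequality applied to $1/k-Q$ gives $P\{Q\ge1/(2k)\}\ge1/2$.

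Condition on the data and on the randomization of the rule. The signs of the segments counted in $Q$ remain independent and uniform. Let $Q'$ be the mass within those segments on which $\operatorname{sign}\hat f_n$ differs from the Bayes rule. Reversing all their signs changes $Q'$ into $Q-Q'$. Hence $Q'\ge Q/2$ with conditional probability at least $1/2$.

Since $e(\hat f_n)\ge Q'/4$, we obtain
$$E_\sigma P_\sigma\big(e(\hat f_n)\ge n_l^{-1/2}/48\big)\ge1/4$$
for every $n_l$. These probabilities are bounded by 1, so Fatou's lemma shows that their limit superior has mean at least $1/4$. It is therefore at least $1/4$ for some $\sigma$. ∎

**Proof of Proposition 6:** (a) Put $p'=\mathbb 1(\sigma_I'=1)$. For $g=\hat f^{(0)}$, the expression in braces in (12) has mean $O(1/n_l)$. As $m\le n_l^{1/4}$, we get $P_uN\to0$ in probability. Where $N=0$ and $I\le n_l$, we have $|\hat p^{(0)}-p'|=1/(2m)$. This proves the first limit.

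The classes $\{\psi(\pm f):f\in\mathcal F\}$ have finite bracketing numbers by Appendix B, and so obey the uniform law of large numbers. Hence, up to a term free of $f$, the unpenalized part of (4) converges uniformly in probability to $2EG(p'',f)$, where $p''=(p+p')/2$.

Both $EG(p'',\hat f^{(0)})$ and $\lambda J(\hat f^{(0)})$ tend to 0. Minimality therefore gives $E_XG(p'',\hat f^{(1)})\to0$ in probability. Since $\sigma_I'(2p''-1)\ge1/4$, the second limit follows from (2).

(b) The cost (4) is a sum of separate costs for the segments. With $k$ as above, call a segment $i\in[k,2k)$ *bad* if:

- it contains exactly one labeled point;
- that point has label $-\sigma_i$ and $T\in[5/4,7/4]$;
- it contains at most a fraction $1/(2n_l)$ of the unlabeled sample.

Here $1/36\le n_lq_i\le1/4$. The first two conditions hold with probability at least $\frac1{36}\cdot\frac34\cdot\frac18$. Independently, the third holds with probability at least $1/2$ by Markov's inequality. The proportion of bad segments lies in $[0,1]$ and has mean bounded below. It thus exceeds a positive constant with probability bounded away from 0.

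On a bad segment, the constant $-\sigma_i$ costs at most $1/(2n_l)+\lambda/2$, which is less than $1/n_l$ for large $n_l$. Any $f$ with $\sigma_if\ge0$ at the labeled point costs at least $1/n_l$. So $\sigma_i\hat f<0$ at that point and, $\hat f$ being affine, on at least a quarter of the segment. Each bad segment therefore adds at least $q_i/16\ge1/(576n_l)$ to $e(\hat f)$. Since $k\ge2\sqrt{n_l}$, the assertion follows. ∎

## Appendix B. Verification of Assumptions in Section 4.3

On each segment, $p(X)$ is uniform on an interval of length $1/8$. Hence $P(|p-\pi|\le w)\le16w$ for all $\pi$ and all $w>0$.

**Assumption A.** Take $f_\pi^*=n(p-\pi)\mathbb 1(I\le n)$. Its loss equals that of $\bar f_\pi$ unless $I>n$ or $|p-\pi|<1/n$. We may therefore take $s_n=34/n$. Also
$$J(f_\pi^*)=\tfrac12n^3\{(\tfrac12-\pi)^2+\tfrac1{64}\},$$
so $J^*=n^3/128$ and $J^*\le J_\pi^*\le17J^*$.

**Assumption B.** Inequality (5) holds with $\alpha=1$ by (2). Let $H=P(\operatorname{sign}f\ne\bar f_\pi)$. By (1), $H\le16w+e_\pi(f)/(2w)$ for every $w>0$, so $H\le6e_\pi(f)^{1/2}$. At $\pi=.5$, (1) gives $H\le4r(f)$. Thus (6) holds with $\beta=1$ and $\gamma=1/2$.

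The loss difference in (7) is bounded by 2 in absolute value, and is nonnegative where the signs agree. Its second moment is therefore at most $2\{e_\pi(f)+4H\}\le c\,e_\pi(f)^{1/2}$. This gives $\zeta=1/2$. All these constants are uniform in $\pi$ and $\sigma$.

**Assumptions C and C′.** Fix an integer $L\ge1$, and cut each of the first $L$ segments into $L$ equal cells. On each cell, and for each $y$, bracket $\psi(yf)$ between the nearest multiples of $1/L$. On the remaining segments use the bracket $[0,2]$. This produces at most $(2L+1)^{4L^2}$ brackets.

The map $\tau\mapsto\psi(yf(i,\tau))$ is monotone with values in $[0,2]$. For each $y$, the mean width of its bracket is thus at most $4/L+2/L$. The squared $L_2$ width is consequently at most $24/L$.

It follows that $H_B(w)\le cw^{-6}$ for the entire loss class, with no restriction on $J$. For $\varepsilon_n\le1$, the integral in (8), divided by $M$, is at most $cM^{-3}\le c\varepsilon_n^{-6}$. For any $a_3,a_4,a_5>0$ and large samples, C therefore holds with $\varepsilon_n^2=n^{-1/7}$. In the same way, C′ holds with $\varepsilon_l^2=n_l^{-1/7}$. In particular, $\delta_n^2=n^{-1/7}=n_l^{-1}$.

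**Assumptions D and E.** The function $p$ is bounded and 1-Lipschitz, so D holds with $d=0$ and $\eta=1$. Since $1/4\le p\le3/4$, E holds for every $\theta$. Then $B=(\theta+1)/8$, which equals 2 at $\theta=15$. A larger $\theta$ only lowers the threshold in (9).
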